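\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KG}{\mathrm{KG}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\sm}{\smallsetminus}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\title{Balanced Fair Division and Generalized Kneser Graphs:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alipour and Jafari showed that two fixed groups of agents with monotone
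valuations can always split indivisible goods into bundles whose sizes
differ by at most one, with envy-freeness up to one good for at most five
agents and up to two goods for at most nine. Their main theorem says that
the generalized Kneser graph $\KG(2n,n,r)$ has chromatic number six when
$r=2$ and $n\ge2$, and between ten and fourteen when $r=3$ and $n\ge4$.

We give a short proof of these results that uses no homology. One
application of the Borsuk--Ulam theorem turns a proper $q$-coloring into
two heavy families of sets, far from each other, on a weighted ground set
of $q$ points. Classical inequalities between means show that such
families do not exist for $(r,q)=(2,5)$ or $(3,9)$.

The same reduction gives $\chi(\KG(2n,n,r))\ge4r-2$ for all $n\ge r\ge2$.
Hence, for every $c\ge1$, two groups with at most $4c+1$ monotone agents
in total admit a balanced allocation that is envy-free up to $c$ goods.
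\end{abstract}

\section{Introduction}\label{sec:intro}

Two groups of agents, fixed in advance, are to share a finite set of
indivisible goods. Each group receives one bundle, which its members
judge by their individual monotone valuations. The allocation is
\emph{envy-free up to $c$ goods} (EF$c$) if every agent can delete at most
$c$ goods from the other bundle so that she values the remainder no more
than her own bundle. It is \emph{balanced} if the bundle sizes differ by
at most one. Alipour and Jafari recently proved the following.

\begin{theorem}[{\cite[Theorem~1.1]{AJ26}}]\label{thm:fair}
For any number of goods and any two nonempty groups of agents with
monotone valuations, a balanced EF1 allocation exists if there are at most
five agents, and a balanced EF2 allocation exists if there are at most
nine. For any division of six agents into two nonempty groups and any
$n\ge2$, there are monotone $0/1$ valuations on $2n$ goods with no
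balanced EF1 allocation.
\end{theorem}

\paragraph{The chromatic results.}
By a correspondence of Kyropoulou, Suksompong, and Voudouris \cite{KSV},
this is a statement about graph coloring. Let $G_{n,r}=\KG(2n,n,r)$ be the
graph on the $n$-subsets of $[2n]=\{1,\ldots,2n\}$ in which distinct sets
are joined if they share fewer than $r$ points. We write $\chi$ for the
chromatic number.

\begin{theorem}[{\cite[Theorem~1.2]{AJ26}}]\label{thm:main}
One has $\chi(G_{n,2})=6$ for all $n\ge2$, and
$10\le\chi(G_{n,3})\le14$ for all $n\ge4$. Moreover, $\chi(G_{4,3})=14$.
\end{theorem}

The value six was conjectured in \cite{JA17}. The upper bounds come from
\cite{JA17} and from Balogh, Cherkashin, and Kiselev \cite{BCK}. The
difficulty lies in the lower bounds six and ten, and the purpose of this
paper is to prove them simply.

\paragraph{Weights in place of homology.}
The proof in \cite{AJ26} determines the connectivity of a neighborhood
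complex, finds generators of its first nonzero reduced homology group, and
shows that a coloring annihilates each generator. For ten colors it needs
a rounding theorem, a chain-level comparison of two complexes, the
integral homology through degree seven of complexes on $84$ and $70$
vertices, and a case analysis on the rook graph.

We use none of these. Given a proper $q$-coloring, the Borsuk--Ulam
theorem supplies a random $n$-set, undecided on at most $q$ points, whose
color has the same distribution as the color of its complement. Some color
has probability at least $1/q$. The outcomes of that color are at least
$r$ exchanges away from the outcomes whose complement has that color. We
then check that two events so far apart cannot both be so likely. For
$r=2$ this takes a few lines, and for $r=3$ about a page.

The box-complex index certifies only five and nine colors once
$n\ge2r-1$ \cite[Theorem~1.3]{AJ26}. That limit does not apply here,
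because we never require the possible values of the random set to be
adjacent to all possible values of its complement.

\paragraph{General allowances.}
The reduction works for every $r$, and one more page gives the following.

\begin{theorem}\label{thm:general}
For all $n\ge r\ge2$,
\[
 \chi(G_{n,r})\ge\max\Bigl\{4r-2,\ \frac{r^2}{\ln r}-1\Bigr\}.
\]
Consequently, for every $c\ge1$, two groups with monotone valuations and at
most $4c+1$ agents in total admit a balanced EF$c$ allocation.
\end{theorem}

In \cite{AJ26} the bound $4r-2$ is obtained for $r=2,3$ and $r\ge56$, and
the values in between are left open. The general lower bound given there
is $1+\lfloor r^2/(4\ln r+2)\rfloor$.

\paragraph{Related work.}
Our topological step is the necklace and consensus-halving argument
\cite{AW,SS}, applied to multilinear extensions of set functions. In this
form it is due to Hollender, Manurangsi, Meka, and Suksompong
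\cite[Lemma~9]{HMMS} and, independently, to Dupr\'e la Tour and Fujii
\cite{DF}. They follow it with independent rounding and McDiarmid's
inequality, and \cite{AJ26} uses the resulting estimate for large $r$. That
estimate is too weak for Theorem~\ref{thm:main}. We apply the step to the
indicators of the color classes, condition the rounding on having size
$n$, and prove sharper inequalities for the conditioned distribution.

Sorting pairs of sets by their intersection and union is a standard device
for correlation inequalities; see \cite{AD,LS}. Counting pairs of sets that
lie between two distant families follows an idea of Ollivier and Villani
\cite{OV}. Ground sets of five and nine points also carry the local
arguments of \cite{AJ26}, and the split of five points into two and three
used below appears, without weights, in \cite[Lemma~3.3]{AJ26}.

\paragraph{An open problem.}
We do not determine $\chi(G_{n,3})$ for $n\ge5$.
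Proposition~\ref{prop:reduction} alone cannot exclude ten colors. Among the
$252$ five-subsets of $[10]$, there are $26$ with at least four points in
$[5]$ and $26$ with at most one, and these two families are three
exchanges apart.

\paragraph{Reading the paper.}
Section~\ref{sec:fair} passes from colorings to allocations.
Sections~\ref{sec:six} and~\ref{sec:ten} deduce Theorem~\ref{thm:main}
from one reduction, proved in Section~\ref{sec:topology}. Besides the
arithmetic--geometric mean (AM--GM) inequality, these sections quote only
the Borsuk--Ulam theorem and Newton's inequalities.
Section~\ref{sec:general} proves Theorem~\ref{thm:general} and is not
needed for the other two theorems.

\section{From chromatic bounds to balanced allocations}\label{sec:fair}

This section contains nothing new; it follows \cite{KSV} and
\cite[Section~2]{AJ26}. Write $\overline S=[2n]\sm S$. Any two $n$-sets
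satisfy
\begin{equation}\label{eq:complement}
 |\overline S\cap\overline T|=|S\cap T|.
\end{equation}
We identify a balanced allocation of $2n$ goods with the bundle of the
first group. An agent with valuation $u$ and bundle $S$ \emph{rejects} the
allocation if $u(S)<u(\overline S\sm R)$ whenever $|R|\le c$.

\begin{lemma}[The chromatic correspondence]\label{lem:fair}
Fix $c\ge1$ and a division of $q$ agents into two groups.
\begin{enumerate}
\item[(a)] If $q<\chi(G_{n,c+1})$ for all $n>c$, then a balanced EF$c$
allocation exists for any number of goods and any monotone valuations.
\item[(b)] If $n>c$ and $q=\chi(G_{n,c+1})$, then some monotone $0/1$
valuations on $2n$ goods admit no balanced EF$c$ allocation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the number of goods is odd, add a good that affects no valuation
and discard it at the end. So let there be $2n$ goods. If $n\le c$, no
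balanced allocation is rejected. Let $n>c$, and suppose that one agent
rejects two adjacent allocations, in which she receives $S$ and $T$. By
\eqref{eq:complement}, the set $R=\overline S\cap\overline T$ has at most
$c$ elements. Hence $u(S)<u(\overline S\cap T)\le u(T)$, and by symmetry
$u(T)<u(S)$, which is absurd. Each agent therefore rejects an independent
set of vertices, and $q$ independent sets cannot cover $G_{n,c+1}$.

(b) Match the agents with the classes of a proper $q$-coloring. For a
given agent, let $\cF$ consist of her bundles in the allocations of her
class. Give value $0$ to the subsets of members of $\cF$ and value $1$ to
all other sets. For $S,T\in\cF$, equal or not, we have
$|\overline S\sm T|=|S\cap T|>c$. Thus $\overline S\sm R$ has value $1$
whenever $|R|\le c$, while $S$ has value $0$. Each agent rejects her whole
class, so no balanced allocation is EF$c$.
\end{proof}

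We prove the ten-color bound for all $n\ge3$. Together with
$\chi(G_{n,2})=6$ and Lemma~\ref{lem:fair}, this gives
Theorem~\ref{thm:fair}.

\section{The six-color theorem}\label{sec:six}

We first state the reduction used in all our lower bounds. It replaces a
coloring of an arbitrarily large graph by two families on $q$ points.

\subsection{Two separated families}
The \emph{distance} between two $\ell$-sets is $d(A,B)=|A\sm B|$, the
number of exchanges that turn one into the other. It is a metric. Families
$\cA,\cB$ of $\ell$-sets are \emph{$r$-separated} if $d(A,B)\ge r$ for all
$A\in\cA$ and $B\in\cB$. Given weights $w_1,\ldots,w_q\ge0$, put
\[
 w_A=\prod_{j\in A}w_j,\qquad w(\cA)=\sum_{A\in\cA}w_A,\qquad
 e_\ell=\sum_{A\in\binom{[q]}\ell}w_A .
\]

\begin{proposition}[Reduction to $q$ points]\label{prop:reduction}
Let $n\ge r\ge1$, and suppose that $G_{n,r}$ has a proper coloring with
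colors in $[q]$. Then there are an integer $\ell$ with $r\le\ell\le q/2$,
weights $w_1,\ldots,w_q\ge0$, a number $p>0$, and $r$-separated families
$\cA,\cB\subseteq\binom{[q]}\ell$ such that
\[
 w(\cA)=w(\cB)=p\qquad\text{and}\qquad e_\ell\le qp .
\]
\end{proposition}

The proof is in Section~\ref{sec:topology}.

\subsection{Five colors do not suffice}
Suppose that $G_{n,2}$ has a proper five-coloring, where $n\ge2$.
Proposition~\ref{prop:reduction} gives $\ell=2$ and two nonempty families
of pairs in $[5]$. Separation says that the union of $\cA$ is disjoint from
the union of $\cB$, so one of these unions has only two points. We may
therefore assume that $\cA=\{\{1,2\}\}$ and that every pair of $\cB$ lies in
$\{3,4,5\}$. Now
\[
 (w_1+w_2)^2\ge4w_1w_2=4p,\qquad
 (w_3+w_4+w_5)^2\ge3(w_3w_4+w_3w_5+w_4w_5)\ge3p .
\]
Consequently
\[
 e_2\ge w(\cA)+w(\cB)+(w_1+w_2)(w_3+w_4+w_5)\ge(2+\sqrt{12})\,p>5p .
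\]
This contradicts $e_2\le5p$, so $\chi(G_{n,2})\ge6$.

\paragraph{The upper bound.}
For every $n$-set $S$, some pair in $\{1,2,3\}$ lies inside $S$ or inside
$\overline S$. Color $S$ by such a pair and by which alternative holds. By
\eqref{eq:complement}, sets of equal color share at least two points. There
are six colors, and so $\chi(G_{n,2})=6$.

\section{The ten-color lower bound}\label{sec:ten}

For $r=3$ we expand the product $w(\cA)w(\cB)$ and sort its terms by
distance. Put
\[
 P_d=\sum_{\substack{A\in\cA,\ B\in\cB\\ d(A,B)=d}}w_Aw_B .
\]
On nine points only $P_3$ and $P_4$ occur. We bound $P_3$ using the sets
that lie between the two families, and $P_4$ using Newton's inequalities.
These say that, for positive weights, the sequence $e_k/\binom qk$,
$0\le k\le q$, is log-concave \cite[Theorem~51]{HLP}. Hence
\begin{equation}\label{eq:newton}
 e_{\ell-s}\,e_{\ell+s}\le
 \frac{\binom q{\ell-s}\binom q{\ell+s}}{\binom q\ell^2}\;e_\ell^2
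 \qquad(0\le s\le\ell\le q/2),
\end{equation}
and by continuity zero weights are also allowed.

\subsection{Pairs of one type}
The \emph{type} of a pair $(A,B)$ is $(A\cap B,A\cup B)$. It determines
both $d(A,B)$ and $w_Aw_B$. We write $A-a+b$ for $(A\sm\{a\})\cup\{b\}$.

\begin{lemma}\label{lem:type}
Let $\cA,\cB$ be $r$-separated, and fix a type of distance $d$. As $(A,B)$
runs over the pairs of this type in $\cA\times\cB$, the sets $A\sm B$ are
distinct $d$-subsets of a fixed $2d$-set, and any two of them share at
least $r$ points. In particular, there is at most one such pair if $d=r$,
and there are at most $d+1$ if $d=r+1$.
\end{lemma}

\begin{proof}
The type fixes the symmetric difference of $A$ and $B$, which has $2d$
points. The type and $A\sm B$ together determine the pair. If $(A',B')$ has
the same type, then $(A\sm B)\cap(A'\sm B')=A\sm B'$, and this set has at
least $r$ points. This proves the first assertion and the case $d=r$.

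Let $d=r+1$, and let $K+a$ and $K+b$ be two of the $d$-sets, with
$|K|=d-1$. Any further one has the form $K+z$ with $z\notin K+a+b$, or the
form $K-k+a+b$ with $k\in K$. Sets of these two forms share only $r-1$
points, so at most one form occurs. Each form allows $d-1$ further sets.
\end{proof}

\subsection{The sets between the families}

\begin{lemma}[Pairs at distance three]\label{lem:between}
Let $\ell\in\{3,4\}$, and let $\cA,\cB\subseteq\binom{[9]}\ell$ be
$3$-separated. For all nonnegative weights,
\[
 68\,P_3\le\bigl(e_\ell-w(\cA)-w(\cB)\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $\cC$ consist of the $\ell$-sets outside $\cA$ that are at distance one
from a member of $\cA$, and define $\cD$ from $\cB$ in the same way. By the
triangle inequality, $\cA,\cC,\cD,\cB$ are pairwise disjoint. The
right-hand side is therefore at least $(w(\cC)+w(\cD))^2\ge4w(\cC)w(\cD)$,
and it suffices to prove that $w(\cC)w(\cD)\ge17P_3$.

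Fix $(A,B)\in\cA\times\cB$ at distance three. Each choice of
$a,a'\in A\sm B$ and $b,b'\in B\sm A$ \emph{produces} a pair
\[
 C=A-a+b,\qquad D=B-b'+a' .
\]
Since $d(C,B)=2$, the set $C$ is not in $\cA$, so $C\in\cC$. Likewise
$D\in\cD$. The intersection $C\cap D$ consists of $A\cap B$, together with
$a'$ if $a'\ne a$ and with $b$ if $b\ne b'$. Thus, of the $81$ distinct pairs
produced, $9$ have distance three, $36$ have distance two, and $36$ have
distance one.

Interchanging $(a,b)$ with $(a',b')$ produces a pair $(C',D')$ at the same
distance as $(C,D)$, and $w_Cw_{D'}=w_{C'}w_D=w_Aw_B$. By AM--GM,
\[
 w_Cw_D+w_{C'}w_{D'}\ge2w_Aw_B .
\]
So at each of the three distances, the average of $w_Cw_D$ over the pairs
produced by $(A,B)$ is at least $w_Aw_B$.

Conversely, fix $(C,D)$ at distance $k$. If $(A,B)$ produces it, then
$A\cap B$ arises from $C\cap D$ by deleting $3-k$ points, and $A\cup B$
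arises from $C\cup D$ by adding $3-k$ points. These two sets determine
$(A,B)$, by Lemma~\ref{lem:type}. Hence at most
$\binom{\ell-k}{3-k}\binom{9-\ell-k}{3-k}$ pairs produce $(C,D)$. The
counts are as follows.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Distance $k$ of $(C,D)$ & $3$ & $2$ & $1$\\
\midrule
Pairs produced by one $(A,B)$ & $9$ & $36$ & $36$\\
Bound on pairs producing one $(C,D)$, $\ell=3$ & $1$ & $4$ & $10$\\
Bound on pairs producing one $(C,D)$, $\ell=4$ & $1$ & $6$ & $18$\\
\bottomrule
\end{tabular}
\end{center}
Summing over $(A,B)$, separately for each $k$, gives
\[
 w(\cC)w(\cD)\ge\Bigl(\frac91+\frac{36}6+\frac{36}{18}\Bigr)P_3=17P_3 .
 \qedhere
\]
\end{proof}

\subsection{Nine colors do not suffice}
Suppose that $G_{n,3}$ has a proper nine-coloring, where $n\ge3$.
Proposition~\ref{prop:reduction} gives $3$-separated families with
$\ell\in\{3,4\}$, $e_\ell\le9p$, and $p^2=P_3+P_4$. Since
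$0\le e_\ell-2p\le7p$, Lemma~\ref{lem:between} yields
\[
 P_3\le\frac{49}{68}\,p^2<\frac34\,p^2 .
\]
If $\ell=3$, then $P_4=0$. If $\ell=4$, a pair at distance four is a
partition of an eight-set, and by Lemma~\ref{lem:type} each eight-set
arises from at most five pairs. Using \eqref{eq:newton} with $s=4$, we get
\[
 P_4\le5e_8\le\frac{5\cdot9}{126^2}\,e_4^2\le\frac{45}{196}\,p^2
 <\frac14\,p^2 .
\]
In both cases $P_3+P_4<p^2$, a contradiction. Hence $\chi(G_{n,3})\ge10$.

\paragraph{The upper bound and the case $n=4$.}
We recall the Fano coloring of \cite{BCK}. For $n\ge4$, identify seven
points of $[2n]$ with the nonzero vectors of $\F_2^3$, and call the seven
triples with sum zero \emph{lines}. For any $n$-set $S$, one of the sides
$S,\overline S$ contains three of these points, say $u,v,z$. If that side
contains no line, then the line $\{u+v,u+z,v+z\}$ lies on the other side.
So we may color $S$ by a line lying on one side, together with that side.
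By \eqref{eq:complement}, this is a proper coloring of $G_{n,3}$ with
fourteen colors. For $n=4$ no fewer will do: the fourteen affine planes of
$\F_2^3$ are four-sets that pairwise share at most two points.

Only Proposition~\ref{prop:reduction} is now missing from the proof of
Theorem~\ref{thm:main}.

\section{The common topological step}\label{sec:topology}

The Borsuk--Ulam theorem states that every continuous map $f:S^q\to\R^q$
has a point $y$ with $f(y)=f(-y)$ \cite[Theorem~2.1.1]{Matousek}. Step~1
below is the argument of \cite[Lemma~9]{HMMS} and \cite{DF}, written out
for the functions we need.

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Let $\cI_1,\ldots,\cI_q$ be the color classes. Since $n\ge r$, any two
members of one class, equal or not, share at least $r$ points. For
$x\in[0,1]^{2n}$ define the polynomials
\[
 \pi_x(S)=\prod_{j\in S}x_j\prod_{j\notin S}(1-x_j),\qquad
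 f_i(x)=\sum_{S\in\cI_i}\pi_x(S).
\]
We have $\pi_{\one-x}(S)=\pi_x(\overline S)$, and complementation permutes
the $n$-sets. Therefore
\begin{equation}\label{eq:total}
 \sum_{i=1}^qf_i(x)=\sum_{|S|=n}\pi_x(S)=\sum_{i=1}^qf_i(\one-x).
\end{equation}

\smallskip\noindent\emph{Step 1 (equalizing the colors).}
Given $y=(y_0,\ldots,y_q)\in S^q$, cut $[0,2n]$ into consecutive intervals
of lengths $2ny_0^2,\ldots,2ny_q^2$. Let $x_j(y)$ be the length of the part
of $[j-1,j]$ covered by the intervals with $y_k>0$. The cuts move
continuously, and an interval changes sign only when its length is zero,
so $x(y)$ is continuous in $y$. Also $x(-y)=\one-x(y)$. There are $q$ cuts,
so at most $q$ coordinates of $x(y)$ lie strictly between $0$ and $1$.

Apply the Borsuk--Ulam theorem to
\[
 y\longmapsto\Bigl(f_1(x(y)),\ \ldots,\ f_{q-1}(x(y)),\
 \sum_jx_j(y)\Bigr).
\]
We obtain a point $x=x(y)$ with $\sum_jx_j=n$ and $f_i(x)=f_i(\one-x)$ for
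$i<q$. By \eqref{eq:total}, the last equality holds for $i=q$ as well.

\smallskip\noindent\emph{Step 2 (restricting to the fractional coordinates).}
Put $I=\{j:x_j=1\}$ and $J=\{j:0<x_j<1\}$, so that $|J|\le q$. The integer
$\ell=n-|I|=\sum_{j\in J}x_j$ satisfies $0\le\ell\le|J|$. Let
$w_j=x_j/(1-x_j)$ for $j\in J$, and let $\gamma=\prod_{j\in J}(1-x_j)>0$.
The $n$-sets on which $\pi_x$ is nonzero are exactly the sets $I\cup A$
with $A\in\binom J\ell$, and $\pi_x(I\cup A)=\gamma w_A$. Thus the sum
\eqref{eq:total} equals $\gamma e_\ell>0$, where $e_\ell$ is formed from
the weights on $J$. Choose a color $i$ with $f_i(x)\ge\gamma e_\ell/q$, and
put
\[
 \cA=\Bigl\{A\in\tbinom J\ell:I\cup A\in\cI_i\Bigr\},\qquad
 \cB=\Bigl\{B\in\tbinom J\ell:\overline{I\cup B}\in\cI_i\Bigr\}.
\]
Then $\gamma w(\cA)=f_i(x)=f_i(\one-x)=\gamma w(\cB)$, so the two families
have a common weight $p\ge e_\ell/q>0$. They are $r$-separated, because
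$A\sm B=(I\cup A)\cap\overline{I\cup B}$ is the intersection of two members
of $\cI_i$.

If $\ell>|J|/2$, replace every set by its complement in $J$ and every
weight by its reciprocal. This preserves distances and divides the weight
of every set by the same number $w_J$. So we may assume $\ell\le|J|/2$.
Both families are nonempty, which forces $\ell\ge r$. Finally, add
$q-|J|$ points of weight zero and name the points $1,\ldots,q$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:fair}.

\section{General removal allowances}\label{sec:general}

For larger $r$ we count the pairs of each type with Katona's intersection
shadow theorem \cite{Katona}: if $1\le r\le d$ and any two members of a
family $\cF$ of $d$-sets share at least $r$ points, then at least $|\cF|$
sets of size $d-r$ are contained in members of $\cF$. By
Lemma~\ref{lem:type}, two $r$-separated families therefore have at most
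$\binom{2d}{d-r}$ pairs of any one type of distance $d$.

We compare this with a second count. For a type $(K,U)$ of distance
$d\ge s$, exactly $\binom{2d}{d-s}$ pairs consisting of an $(\ell-s)$-set
and an $(\ell+s)$-set have intersection $K$ and union $U$. In other words,
\begin{equation}\label{eq:coefficient}
 \text{the monomial }w_Kw_U\text{ has coefficient }\binom{2d}{d-s}
 \text{ in }e_{\ell-s}\,e_{\ell+s}.
\end{equation}

\begin{lemma}\label{lem:general}
If $n\ge r\ge1$ and $G_{n,r}$ has a proper coloring with colors in $[q]$,
then
\[
 \frac1q\le\prod_{j=1}^r\frac{q+2-2j}{q+2j}
 \le\exp\Bigl(-\frac{2r^2}{q+1}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:reduction}; in particular $q\ge2r$. The two
counts above give $p^2\le e_{\ell-r}e_{\ell+r}$. With $t=\ell(q-\ell)$,
inequality \eqref{eq:newton} then gives
\[
 \frac1{q^2}\le\frac{p^2}{e_\ell^2}
 \le\prod_{j=1}^r\frac{(\ell+1-j)(q-\ell+1-j)}{(\ell+j)(q-\ell+j)}
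 =\prod_{j=1}^r\frac{t-(j-1)(q+1-j)}{t+j(q+j)} .
\]
Each factor is positive and increases with $t$. Replacing $t$ by its upper
bound $q^2/4$ and taking square roots proves the first inequality. For the
second, use $(1-z)/(1+z)\le\exp(-2z)$ with $z=(2j-1)/(q+1)$, and
$\sum_{j=1}^r(2j-1)=r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first exclude a proper coloring with $q=4r-3$ colors.
Sections~\ref{sec:six} and~\ref{sec:ten} do this for $r=2,3$. For $r\ge6$,
\[
 \ln(4r-3)<\frac r2+\frac14<\frac{2r^2}{4r-2},
\]
contrary to Lemma~\ref{lem:general}. Here the left inequality holds at
$r=6$ and persists because $4/(4r-3)<1/2$. For $r=5$, the product in the
lemma is $328185/6194475<1/17$, again a contradiction.

For $r=4$, take the families of Proposition~\ref{prop:reduction}, with
$q=13$ and $\ell\in\{4,5,6\}$. Then $p^2=P_4+P_5+P_6$. Define $\cC,\cD$ as
in Lemma~\ref{lem:between}, and let $\cE$ consist of the $\ell$-sets at
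distance at least two from every member of $\cA\cup\cB$. The five families
are pairwise disjoint. Let $(A,B)\in\cA\times\cB$ have distance four.
Exchanging one point of $A\sm B$ with one of $B\sm A$ gives $16$ pairs of the
same type in $\cC\times\cD$. Exchanging two with two gives $36$ pairs of the
same type, which lie in $\cE\times\cE$ by the triangle inequality. Different
pairs $(A,B)$ have different types, by Lemma~\ref{lem:type}. Hence
$w(\cC)w(\cD)\ge16P_4$ and $w(\cE)^2\ge36P_4$, and
\[
 11p\ge e_\ell-2p\ge w(\cC)+w(\cD)+w(\cE)\ge14\sqrt{P_4}.
\]
If $\ell=4$, then $P_5=P_6=0$. Otherwise, a type of distance five has at
most $6$ pairs in $\cA\times\cB$ by Lemma~\ref{lem:type}, and a type of
distance six has at most $\binom{12}2\le6\binom{12}1$ by Katona's theorem. So
$P_5+P_6\le6e_{\ell-5}e_{\ell+5}$ by \eqref{eq:coefficient}. For $s=5$, the
constant in \eqref{eq:newton} is $13\cdot78/1716^2=1/2904$ when $\ell=6$,
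and the smaller number $286/1287^2$ when $\ell=5$. In all cases
$P_5+P_6\le e_\ell^2/484$, and
\[
 p^2\le\Bigl(\frac{121}{196}+\frac{169}{484}\Bigr)p^2
 <\Bigl(\frac58+\frac38\Bigr)p^2 .
\]
This contradiction finishes the proof that $\chi(G_{n,r})\ge4r-2$.
Lemma~\ref{lem:fair}(a) now gives the allocation statement.

Finally, let $q=\chi(G_{n,r})$. If $q\le r^2$, Lemma~\ref{lem:general} gives
$q+1\ge2r^2/\ln q\ge r^2/\ln r$. If $q>r^2$, the same conclusion is
immediate for $r\ge3$, where $\ln r>1$, and for $r=2$, where $q=6$.
\end{proof}

\end{document}
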